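\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Unions of mutually unbiased bases in complex dimension $r\cdot 2^m$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among unions of orthonormal bases, those formed by mutually unbiased bases have the smallest coherence. They can be very large when the dimension is a prime power, but little is known in other dimensions. We prove that for every odd $r\ge3$ and every $n=r\cdot2^m\ge(4r)^{48}$, there are at least $\sqrt n/(2^{10}r^6)$ mutually unbiased bases in $\C^n$. The tensor product construction gives at most $r+1$. For certain families of dimensions we obtain linearly many bases, for example $n/384$ bases when $n=6\cdot4^j$ and $j\ge8$. As an application, the spark bound of Gribonval and Nielsen is attained by $q+1$ mutually unbiased bases in $\C^n$ whenever $q\ge2$ is a power of two and $n=r^24^m\ge(4r)^{96}q^6$.
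\end{abstract}

\section{Introduction}
In sparse representation, one tries to write a signal $v\in\C^n$ as a combination of few vectors from a fixed redundant family. The family should be large, so that many signals have short expansions. Its members should also be far from parallel, so that short expansions are unique.
\begin{definition}
A dictionary $D$ in $\C^n$ is a finite spanning family of unit vectors. Its mutual coherence $\mu(D)$ is the maximum of $|\langle u,v\rangle|$ over distinct members $u,v$ of $D$. Its spark $\eta(D)$ is the minimum size of a linearly dependent subfamily.
\end{definition}
An expansion with fewer than $\eta(D)/2$ terms is the unique sparsest one \cite{DE2003}. For a union $D$ of $q+1$ real or complex orthonormal bases, Gribonval and Nielsen \cite{GN2003} showed that
\begin{align}\label{eqGN}
\eta(D)\ge\Big(1+\frac1q\Big)\frac1{\mu(D)}.
\end{align}
By Parseval's identity, a union of two or more orthonormal bases has $\mu(D)\ge1/\sqrt n$. Equality holds exactly in the following case.
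\begin{definition}
Orthonormal bases of $\C^n$ are mutually unbiased if $|\langle u,v\rangle|=1/\sqrt n$ whenever $u$ and $v$ belong to different bases. We write $N(n)$ for the largest number of mutually unbiased bases in $\C^n$.
\end{definition}
Let $q\ge2$ be a power of two. Shen et al.\ \cite{SYSL2022} for $t=1,2$, and Zhang and Ge \cite{ZG2024} for all $t\ge1$, constructed $q+1$ mutually unbiased bases in $\mathbb{R}^{q^{2t}}$ whose union attains (\ref{eqGN}). Zhang and Ge asked in which dimensions, and with how many bases, the bound can be attained. Their bases come from quadratic forms in characteristic two, so the dimension is a power of two. If we want to keep the optimal coherence and let the dimension have an odd factor, then a more basic question comes first, even over $\C$.
\begin{problem}\label{problem}
Let $r\ge3$ be odd. How fast does $N(r\cdot2^m)$ grow with $m$?
\end{problem}
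We always have $N(n)\le n+1$, with equality for prime powers \cite{WF1989}. Tensor products give $N(n)\ge P+1$, where $P$ is the smallest prime power in the factorization of $n$ \cite{KR2004}. For $n=r\cdot2^m$ this bound is at most $r+1$, and partitions of nice error bases cannot improve it \cite{ACW2007}. In square dimensions, Wocjan and Beth \cite{WB2005} obtained mutually unbiased bases from orthogonal Latin squares. With the estimate of \cite{B1983}, their construction gives $n^{1/29.6}$ bases for large squares $n$, and it never gives more than $\sqrt n+1$. Recently, C\'ardenes Wuttig and Tindall \cite{CT2026} found five bases in dimension $12$, six bases in dimensions $48$, $96$ and $192$, and $P+1$ bases in dimension $P(P+1)$ for prime powers $P\equiv3\pmod4$. A survey of the subject is given in \cite{MW2024}.

Our first result gives a lower bound of order $\sqrt n$ in Problem~\ref{problem}, with no arithmetic condition on $r$.
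\begin{theorem}\label{thm1}
Let $r\ge3$ be odd and let $n=r\cdot2^m\ge(4r)^{48}$. Then
\[N(n)\ge\frac{\sqrt n}{2^{10}r^6}.\]
\end{theorem}
In particular, $N(n)\ge n^{1/2-o(1)}$ whenever the odd part of $n$ is $n^{o(1)}$. For some families, the same method determines $N(n)$ up to a constant factor.
\begin{theorem}\label{thm2}
Let $\theta=2^{-s}(1-\delta)$, where $s$ is a positive integer and $\delta\in\{0,4^{-1},4^{-2},\dots\}$. There is a constant $c_\theta>0$ such that $N(n)\ge c_\theta n$ for $n=(1+\theta)4^j$ and all sufficiently large $j$. For $\theta=1/2$, we have explicitly
\[N(6\cdot4^j)\ge4^{j-3}\qquad\text{for all }j\ge8.\]
\end{theorem}
The odd parts occurring in Theorem~\ref{thm2} include $3,5,9,11,17$ and $19$. For each $\theta$, the theorem covers every second exponent of two. Finally, we combine Theorem~\ref{thm1} with the dictionaries of \cite{SYSL2022,ZG2024}.
\begin{corollary}\label{coro}
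Let $r\ge3$ be odd, let $q\ge2$ be a power of two, and let $n=r^24^m\ge(4r)^{96}q^6$. Then there is a union $D$ of $q+1$ orthonormal bases of $\C^n$ with $\mu(D)=1/\sqrt n$ and $\eta(D)=(1+1/q)\sqrt n$.
\end{corollary}
All three results concern complex spaces, and we make no claim about $\mathbb{R}^n$.

We obtain the bases by projecting quadratic phase vectors, in a space whose dimension is a power of two, to a subspace of dimension $r\cdot2^m$. The projection is a sum of many terms. It is designed so that exactly two terms contribute to each inner product between different bases, and their contributions are perpendicular in the complex plane. The ratio of their lengths may be irrational, which is what allows an arbitrary $r$.

Several ingredients come from earlier work. The quadratic phase bases, and the passage between their complex and real forms, are those of \cite{WF1989,K1972,CCKS1997}. Covering a character group by disjoint Fourier supports is the idea behind the building sets of Davis and Jedwab \cite{DJ1997}. Anticommuting matrices are used to absorb an odd factor in the asymptotic existence theorems for Hadamard matrices \cite{S1976,C1995}.

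Section~\ref{pre} collects the facts we need about finite fields and Walsh transforms. Section~\ref{con} gives the general construction. Theorem~\ref{thm1} and Corollary~\ref{coro} are proved in Section~\ref{proof1}, and Theorem~\ref{thm2} in Section~\ref{proof2}.

\section{Preliminaries}\label{pre}
Throughout, $i=\sqrt{-1}$, inner products are linear in the first variable, and $1$ counts as a power of $4$. A Hadamard matrix is a square $\pm1$ matrix with orthogonal rows. We use two known existence results.
\begin{lemma}\cite{S1976}\label{had}
If $r$ is an odd positive integer and $2^t\ge4r^2$, then there is a Hadamard matrix of order $2^tr$.
\end{lemma}
\begin{lemma}\cite{K1972,CCKS1997}\label{kerdock}
For every even $M\ge2$, there are $2^{M-1}$ quadratic forms on $\F_2^M$ such that the sum of any two distinct ones has a nonsingular polar form.
\end{lemma}

For $G=\F_2^p$ and $g:G\to\mathbb{R}$, the Walsh transform of $g$ is $\widehat g(\zeta)=\sum_{x\in G}g(x)(-1)^{\zeta\cdot x}$. If $g=(-1)^f$, where $f$ is a quadratic form with nonsingular polar form, then $|\widehat g|=\sqrt{|G|}$ everywhere. On any space $U=\F_2^{2p}$ we put
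\[\epsilon(\tau)=(-1)^{\tau_1\tau_2+\tau_3\tau_4+\dots+\tau_{2p-1}\tau_{2p}}.\]

\begin{lemma}\label{walsh}
Let $\Omega\subseteq G$ be an affine subspace whose size is a power of $4$. Then there is a function $g_\Omega:G\to\{\pm1\}$ such that $|\widehat{g}_\Omega|$ equals $|G|/\sqrt{|\Omega|}$ on $\Omega$ and vanishes outside $\Omega$.
\end{lemma}
\begin{proof}
Write $\Omega=\zeta_0+\operatorname{span}(\zeta_1,\dots,\zeta_{2j})$ with $\zeta_1,\dots,\zeta_{2j}$ independent, and take
\[g_\Omega(x)=(-1)^{\zeta_0\cdot x}\,\epsilon(\zeta_1\cdot x,\dots,\zeta_{2j}\cdot x).\]
Summing over the cosets of $\{\zeta_1,\dots,\zeta_{2j}\}^\perp$ shows that $\widehat g_\Omega$ vanishes outside $\Omega$. On $\Omega$ its modulus is $(|G|/4^j)\cdot2^j$.
\end{proof}

Let $q\ge2$ be a power of two and let $\Tr$ be the trace from $\F_q$ to $\F_2$. The form $\Tr(xy)$ has an orthonormal basis over $\F_2$ \cite{SL1980}. Let $Q(x)\in\mathbb{Z}_4$ be the Hamming weight of $x$ in such a basis, reduced modulo $4$. Then
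\begin{align}\label{eqQ}
Q(x+y)=Q(x)+Q(y)+2\Tr(xy),\qquad Q(x)\equiv\Tr(x^2)=\Tr(x)\pmod2.
\end{align}
\begin{lemma}\label{gauss}
Let $E\subseteq\F_q$ be an $\F_2$-subspace on which $\Tr(xy)$ is nondegenerate, and let $\Gamma_E=\sum_{x\in E}i^{Q(x)}$. Then $|\Gamma_E|=\sqrt{|E|}$, and for every $y\in E$,
\[\sum_{x\in E}i^{Q(x)}(-1)^{\Tr(xy)}=\Gamma_E\,i^{-Q(y)}.\]
\end{lemma}
\begin{proof}
By (\ref{eqQ}), the summand equals $i^{Q(x+y)-Q(y)}$, which gives the formula. All these sums therefore have modulus $|\Gamma_E|$, and Parseval's identity gives $|\Gamma_E|^2=|E|$.
\end{proof}

For $a,b\in\F_q$, define $\phi_{a,b}\in\C^q$ by
\[\phi_{a,b}(x)=\frac1{\sqrt q}\,i^{Q(ax)}(-1)^{\Tr(bx)},\qquad x\in\F_q.\]
For fixed $a$, these vectors form an orthonormal basis. These are the standard mutually unbiased bases in characteristic two. We need the phases of their inner products.
\begin{lemma}\label{phase}
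Let $\gamma=\Gamma_{\F_q}/q$, so that $|\gamma|=1/\sqrt q$. For all $a,a',b,b'\in\F_q$ with $a\ne a'$, there is $\beta\in\F_q$ such that
\[\langle\phi_{a,b+ay},\phi_{a',b'+a'y}\rangle=\gamma\,i^{-Q(\beta+y)}\qquad\text{for all }y\in\F_q.\]
\end{lemma}
\begin{proof}
Put $\alpha=a+a'$ and $\beta=(b+b'+\sqrt{a'\alpha})/\alpha$. By (\ref{eqQ}),
\[Q(ax)-Q(a'x)=Q(\alpha x)+2\Tr(a'\alpha x^2)=Q(\alpha x)+2\Tr(\sqrt{a'\alpha}\,x).\]
Hence the inner product equals $\frac1q\sum_xi^{Q(\alpha x)}(-1)^{\Tr((\beta+y)\alpha x)}$. Now apply Lemma~\ref{gauss}.
\end{proof}

Fix $c\in\F_q$ with $\Tr(c)=1$. From now on, let $E=\{0,1,c,c+1\}$ if $q$ is a power of $4$, and $E=\{0,1\}$ otherwise. The Gram matrix of the trace form on $E$ is $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$ or $(1)$, respectively. Thus $\F_q=E\oplus E^\perp$. Since $1\in E$, the trace vanishes on $E^\perp$, and so $Q$ is even on $E^\perp$.
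\begin{lemma}\label{embed}
Let $U=\F_2^{2p}$ and $q\ge4|U|$. There is a linear map $\iota:U\to E^\perp$ with the following property. For each $\beta\in\F_q$ there is a character $\chi_\beta$ of $U$ such that
\[i^{-Q(\beta+\iota(\tau))}=i^{-Q(\beta)}\epsilon(\tau)\chi_\beta(\tau)\qquad\text{for all }\tau\in U.\]
\end{lemma}
\begin{proof}
The trace form on $E^\perp$ is nondegenerate and alternating, and $|E^\perp|\ge|U|$. Using a symplectic basis, choose $\iota$ so that
\[(-1)^{\Tr(\iota(\tau)\iota(\tau'))}=\epsilon(\tau+\tau')\epsilon(\tau)\epsilon(\tau').\]
By (\ref{eqQ}), $\chi_0(\tau)=i^{-Q(\iota(\tau))}\epsilon(\tau)$ is a character. We take $\chi_\beta(\tau)=\chi_0(\tau)(-1)^{\Tr(\beta\iota(\tau))}$.
\end{proof}

\section{A general construction}\label{con}
We first describe the input of the construction. Two examples will be given in the following sections.
\begin{definition}\label{system}
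Let $U=\F_2^{2p}$. A $(d,n_0,k,l)$-system over $U$ consists of pairwise anticommuting Hermitian involutions $R_1,\dots,R_k,J_1,\dots,J_l$ on $\C^{n_0}$, together with vectors
\[w_{a,j}(\tau)\in\C^{n_0},\qquad 1\le a\le d,\quad1\le j\le n_0/2,\quad\tau\in U,\]
satisfying the following conditions.
\begin{enumerate}
\item[(S1)] For fixed $a$ and $\tau$, the vectors $w_{a,j}(\tau)$ are orthonormal. Each of the $k+l$ involutions maps their span into its orthogonal complement.
\item[(S2)] For all $a\ne a'$ and all $j,j'$, there are $\omega\in\C$ with $|\omega|=1/\sqrt{n_0}$ and characters $\chi,\chi'$ of $U$ such that, for all $\tau\in U$,
\[\langle Ww_{a,j}(\tau),w_{a',j'}(\tau)\rangle=\begin{cases}\pm\,\omega\,\epsilon(\tau)\chi(\tau),&\textup{ if }W\in\{I,R_1,\dots,R_k\};\\
\pm\,i\omega\,\epsilon(\tau)\chi'(\tau),&\textup{ if }W\in\{J_1,\dots,J_l\}.\end{cases}\]
The signs may depend on $W,a,a',j,j'$, but not on $\tau$.
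\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Let $L$ be a power of $2$ and $K$ a power of $4$. Let $F$ be the order of a Hadamard matrix with $L/2<F<L$, and put $\theta=2F/L-1$. Suppose that there are nonnegative integers $\rho_f,\nu_f$, $1\le f\le F$, such that
\begin{align}\label{eqnum}
\rho_f+\theta\nu_f=K\quad\text{for all }f,\qquad\sum_{f=1}^F\nu_f=LK,
\end{align}
where each $\rho_f$ is a sum of at most $k$ powers of $4$, and each $\nu_f$ is a sum of at most $l$ powers of $4$. If there is a $(d,n_0,k,l)$-system over a space $U$ of size $L^2K$, then
\[N(FLKn_0/2)\ge d.\]
\end{theorem}

We keep these hypotheses for the rest of the section. Write $L=2^h$, $K=4^e$ and $G=\F_2^h\times\F_2^{2e}$, so that $|G|=LK$. After permuting coordinates, we have $U=G\times\F_2^h$ and
\[\epsilon(x,u)=(-1)^{y\cdot u}\epsilon(z)\qquad\text{for }x=(y,z)\in G,\ u\in\F_2^h.\]
We begin by partitioning $G$ in two ways.
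\begin{lemma}\label{partition}
There are $u_1,\dots,u_F\in\F_2^h$ and affine subspaces $\Omega_{f,s}$ $(1\le s\le k_f)$ and $\Omega'_{f,s}$ $(1\le s\le l_f)$ of $G$, with $k_f\le k$ and $l_f\le l$, such that:
\begin{enumerate}
\item their sizes are powers of $4$, with $\sum_s|\Omega_{f,s}|=\rho_f$ and $\sum_s|\Omega'_{f,s}|=\nu_f$;
\item the sets $\{u_f\}\times\F_2^{2e}$ and $\Omega_{f,s}$ together form a partition of $G$;
\item the sets $\Omega'_{f,s}$ form a partition of $G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Identify $G$ with $\{0,1,\dots,LK-1\}$ by binary expansion, with $y$ giving the leading digits. Given powers of two with sum $LK$, cut this set into consecutive intervals of those lengths, in nonincreasing order. Each interval starts at a multiple of its length, so it is an affine subspace.

Applying this to all the summands of $\nu_1,\dots,\nu_F$ gives the sets $\Omega'_{f,s}$. By (\ref{eqnum}), we have $\sum_f\rho_f=FK-\theta LK=(L-F)K$. So we can also apply it to $F$ copies of $K$, followed by all the summands of $\rho_1,\dots,\rho_F$, which are at most $K$. The first $F$ intervals have the form $\{u_f\}\times\F_2^{2e}$.
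\end{proof}

Let $T=G\times\{u_1,\dots,u_F\}\subseteq U$, so that $|T|=FLK$. For $\tau=(x,u_f)\in T$, we use the functions of Lemma~\ref{walsh} to define
\begin{align}\label{eqS}
S_\tau=\epsilon(\tau)\left(\sum_{s=1}^{k_f}\sqrt{\frac{|\Omega_{f,s}|}{K}}\,g_{\Omega_{f,s}}(x)R_s+\sum_{s=1}^{l_f}\sqrt{\frac{\theta|\Omega'_{f,s}|}{K}}\,g_{\Omega'_{f,s}}(x)J_s\right),\qquad P_\tau=\frac{I+S_\tau}2.
\end{align}
\begin{lemma}\label{proj}
For every $\tau\in T$, the operator $P_\tau$ is an orthogonal projection of rank $n_0/2$. For every $a$, the vectors $\sqrt2P_\tau w_{a,j}(\tau)$ form an orthonormal basis of its image.
\end{lemma}
\begin{proof}
The coefficients in (\ref{eqS}) are real, and their squares sum to $(\rho_f+\theta\nu_f)/K=1$. Since the involutions are Hermitian and anticommute, $S_\tau$ is Hermitian and $S_\tau^2=I$. Hence $P_\tau$ is an orthogonal projection.

By (S1), $\langle S_\tau w_{a,j}(\tau),w_{a,j'}(\tau)\rangle=0$ for all $j,j'$. So the $n_0/2$ vectors $\sqrt2P_\tau w_{a,j}(\tau)$ are orthonormal, and so are the vectors $\sqrt2(I-P_\tau)w_{a,j}(\tau)$. Thus both $P_\tau$ and $I-P_\tau$ have rank $n_0/2$.
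\end{proof}

The space $\mathcal H=\bigoplus_{\tau\in T}\operatorname{im}P_\tau$ has dimension $n=|T|n_0/2$. Let $H=(H_{pf})$ be a Hadamard matrix of order $F$. For $\xi\in G$ and $1\le p\le F$, define
\[v_{a,j,\xi,p}=\sqrt{\frac2{|T|}}\Big(H_{pf}(-1)^{\xi\cdot x}P_\tau w_{a,j}(\tau)\Big)_{\tau=(x,u_f)\in T}\in\mathcal H.\]
Let $B_a$ be the family of these vectors with first index $a$.
\begin{lemma}\label{onb}
Each $B_a$ is an orthonormal basis of $\mathcal H$.
\end{lemma}
\begin{proof}
By Lemma~\ref{proj},
\[\langle v_{a,j,\xi,p},v_{a,j',\xi',p'}\rangle=\frac{\delta_{jj'}}{|T|}\sum_{f=1}^FH_{pf}H_{p'f}\sum_{x\in G}(-1)^{(\xi+\xi')\cdot x}=\delta_{jj'}\delta_{pp'}\delta_{\xi\xi'}.\]
The number of vectors is $(n_0/2)\,|G|\,F=n$.
\end{proof}

Next we turn to vectors from different bases.
\begin{lemma}\label{unbiased}
If $a\ne a'$, $v\in B_a$ and $v'\in B_{a'}$, then $|\langle v,v'\rangle|^2=1/n$.
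\end{lemma}
\begin{proof}
Let $v=v_{a,j,\xi,p}$ and $v'=v_{a',j',\xi',p'}$. Since $P_\tau$ is an orthogonal projection,
\begin{align}\label{eqip}
\langle v,v'\rangle=\frac1{|T|}\sum_{\tau=(x,u_f)\in T}H_{pf}H_{p'f}(-1)^{(\xi+\xi')\cdot x}\big\langle(I+S_\tau)w_{a,j}(\tau),w_{a',j'}(\tau)\big\rangle.
\end{align}
Take $\omega,\chi,\chi'$ from (S2), and define $\zeta,\zeta'\in G$ by
\[(-1)^{\zeta\cdot x}=(-1)^{(\xi+\xi')\cdot x}\chi(x,0),\qquad(-1)^{\zeta'\cdot x}=(-1)^{(\xi+\xi')\cdot x}\chi'(x,0).\]
Put $\epsilon_f(x)=\epsilon(x,u_f)$, and substitute (\ref{eqS}) and (S2) into (\ref{eqip}). In the terms coming from $S_\tau$, the two factors $\epsilon(\tau)$ cancel. The numbers $H_{pf}H_{p'f}$, $\chi(0,u_f)$ and $\chi'(0,u_f)$ are signs independent of $x$. Summing over $x$ gives $\langle v,v'\rangle=\omega(\Sigma+i\Sigma')/|T|$, where
\begin{align*}
\Sigma&=\sum_{f=1}^F\Big(\pm\widehat\epsilon_f(\zeta)+\sum_{s=1}^{k_f}\pm\sqrt{|\Omega_{f,s}|/K}\;\widehat g_{\Omega_{f,s}}(\zeta)\Big),\\
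\Sigma'&=\sum_{f=1}^F\sum_{s=1}^{l_f}\pm\sqrt{\theta|\Omega'_{f,s}|/K}\;\widehat g_{\Omega'_{f,s}}(\zeta').
\end{align*}
Both $\Sigma$ and $\Sigma'$ are real.

The function $\widehat\epsilon_f$ has modulus $L\sqrt K$ on $\{u_f\}\times\F_2^{2e}$ and vanishes elsewhere. By Lemma~\ref{walsh}, the function $\sqrt{|\Omega|/K}\,\widehat g_\Omega$ has modulus $L\sqrt K$ on $\Omega$ and vanishes elsewhere. By Lemma~\ref{partition}, exactly one term of $\Sigma$ and exactly one term of $\Sigma'$ are nonzero. Hence
\[\Sigma^2+\Sigma'^2=L^2K+\theta L^2K=2FLK=2|T|.\]
Therefore $|\langle v,v'\rangle|^2=2/(|T|n_0)=1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemmas~\ref{onb} and \ref{unbiased}, $B_1,\dots,B_d$ are mutually unbiased bases of $\mathcal H$, and $\dim\mathcal H=FLKn_0/2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm1} and Corollary~\ref{coro}}\label{proof1}
For a general odd part we need many anticommuting involutions. We let them act on one tensor factor, and put the dependence on $\tau$ in another.
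\begin{lemma}\label{sys1}
Let $k\ge1$, let $M$ be even with $2^{M-2}\ge4^k$, and let $U=\F_2^{2p}$. If $q$ is a power of two with $q\ge\max\{2^{M-2},4|U|\}$, then there is a $(2^{M-2},2^Mq,k,k)$-system over $U$.
\end{lemma}
\begin{proof}
For $y,z\in\F_2^M$, let $W(y,z)$ act on functions $\psi:\F_2^M\to\C$ by
\[(W(y,z)\psi)(x)=(-1)^{z\cdot x}\psi(x+y).\]
These operators are unitary, and
\[W(y,z)^2=(-1)^{y\cdot z}I,\qquad W(y,z)W(y',z')=(-1)^{y\cdot z'+y'\cdot z}W(y',z')W(y,z).\]
Let $e_1,\dots,e_M$ be the standard basis of $\F_2^M$. For $1\le s\le k$, put
\[\sigma_s=(e_s,e_1+\dots+e_{s-1}),\qquad\sigma'_s=(e_s,e_1+\dots+e_s).\]
The relations above show that $R_s=W(\sigma_s)$ and $J_s=iW(\sigma'_s)$ are $2k$ pairwise anticommuting Hermitian involutions. (They are the Jordan--Wigner matrices.) The vectors $\sigma_s,\sigma'_s$ are linearly independent, so their span $\Lambda$ has size $4^k$.

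Let $f_a$ be the quadratic forms of Lemma~\ref{kerdock}, and let $A_a$ be the matrix of the polar form of $f_a$. For each $a$, the vectors
\[\psi_{a,t}(x)=2^{-M/2}(-1)^{f_a(x)+t\cdot x},\qquad t\in\F_2^M,\]
form an orthonormal basis, and $\langle\psi_{a,t},\psi_{a',t'}\rangle=\pm2^{-M/2}$ for $a\ne a'$. Moreover,
\begin{align}\label{eqW}
W(y,z)\psi_{a,t}=\pm\psi_{a,t+\pi_a(y,z)},\qquad\text{where }\pi_a(y,z)=A_ay+z.
\end{align}
Since $A_a+A_{a'}$ is nonsingular for $a\ne a'$, a nonzero vector lies in $\ker\pi_a$ for at most one $a$. Hence $\pi_a$ is injective on $\Lambda$ for at least $2^{M-1}-4^k\ge2^{M-2}$ values of $a$. Keep $2^{M-2}$ of these values, and relabel them by distinct elements of $\F_q$. For each of them, choose a linear functional $\ell_a$ on $\F_2^M$ which takes the value $1$ on all the independent vectors $\pi_a(\sigma_s)$ and $\pi_a(\sigma'_s)$.

With $\iota$ as in Lemma~\ref{embed}, define
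\[w_{a,(b,t)}(\tau)=\phi_{a,b+a\iota(\tau)}\otimes\psi_{a,t},\qquad b\in\F_q,\quad t\in\ker\ell_a,\]
and let the involutions act on the second factor. For fixed $a$ and $\tau$, these are $2^{M-1}q$ orthonormal vectors. By (\ref{eqW}), each involution moves the label $t$ out of $\ker\ell_a$. This proves (S1).

Let $a\ne a'$. By Lemmas~\ref{phase} and \ref{embed}, there is $\beta$, depending only on $a,a',b,b'$, such that
\[\langle Ww_{a,(b,t)}(\tau),w_{a',(b',t')}(\tau)\rangle=\gamma\,i^{-Q(\beta)}\epsilon(\tau)\chi_\beta(\tau)\,\langle W\psi_{a,t},\psi_{a',t'}\rangle.\]
The last factor does not depend on $\tau$. By (\ref{eqW}), it equals $\pm2^{-M/2}$ for $W=I$ or $R_s$, and $\pm i2^{-M/2}$ for $W=J_s$. So (S2) holds with $\omega=\gamma\,i^{-Q(\beta)}2^{-M/2}$ and $\chi=\chi'=\chi_\beta$.
\end{proof}

Now we show that (\ref{eqnum}) can always be solved.
\begin{lemma}\label{numbers}
Let $L=2^h$, let $F$ be an integer with $L/2<F<L$, and put $\theta=2F/L-1$ and $K=L^2$. Then (\ref{eqnum}) has a solution in which every $\rho_f$ and every $\nu_f$ is a sum of at most $3(h+1)$ powers of $4$.
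\end{lemma}
\begin{proof}
Write $K=\kappa_1+\dots+\kappa_F$, where each $\kappa_f$ is $\lfloor K/F\rfloor$ or $\lceil K/F\rceil$. Put
\[\nu_f=L\kappa_f,\qquad\rho_f=K-(2F-L)\kappa_f.\]
Then both equations in (\ref{eqnum}) hold. Since $0<2F-L\le F-1$ and $K/F>F$, we have
\[(2F-L)\kappa_f\le(F-1)(K/F+1)<K.\]
So $0<\rho_f\le L^2$. Since $K/F<2L$, we also have $\nu_f\le2L^2$. Thus $\rho_f$ and $\nu_f$ are less than $4^{h+1}$, and their expansions in base $4$ give the required sums.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Choose $t$ with $4r^2\le2^t<8r^2$ and put $F=2^tr$. By Lemma~\ref{had}, $F$ is the order of a Hadamard matrix. Since $F$ is not a power of two, there is $L=2^h$ with $L/2<F<L$. Then $L<16r^3$. Put $K=L^2$ and $k=3(h+1)$, and let $|U|=L^2K=L^4$.

The number $n_0=2n/(FL^3)$ is a power of two, and $n_0\ge2n/L^4$. Write $n_0=2^Mq$, with $M$ even and $2^{M-2}\le q\le2^{M+1}$. This is possible because the intervals $[2M-2,2M+1]$, for even $M$, cover all integers. From $2^{2M+1}\ge n_0$ we get
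\[2^{M-2}\ge\frac{\sqrt n}{4L^2}\ge\frac{\sqrt n}{2^{10}r^6}.\]
Since $\sqrt n\ge2^{48}r^{24}\ge256L^8$, we have $2^{M-2}\ge64L^6=4^k$. It follows also that $q\ge4|U|$. Lemma~\ref{sys1} therefore gives a $(2^{M-2},n_0,k,k)$-system over $U$. By Lemma~\ref{numbers} and Theorem~\ref{main},
\[N(n)=N(FLKn_0/2)\ge2^{M-2}\ge\frac{\sqrt n}{2^{10}r^6}.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro}]
Put $n_1=\sqrt n/q$. Then $n_1\ge(4r)^{48}q^2$, and $n_1$ is $r$ times a power of two. By Theorem~\ref{thm1}, there are $q+1$ mutually unbiased bases $C_0,\dots,C_q$ in $\C^{n_1}$.

By \cite{SYSL2022,ZG2024}, there are orthonormal bases $D_0,\dots,D_q$ of $\mathbb{R}^{q^2}$ whose union has coherence $1/q$ and spark $q+1$. In particular, they are mutually unbiased. Hence the bases $D_a\otimes C_a\otimes\overline{C_a}$ of $\C^n$ are mutually unbiased. Their union $D$ has $\mu(D)=1/\sqrt n$.

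Let $\sum_{s=0}^q\lambda_sb_s=0$ be a nontrivial relation among distinct vectors $b_s\in D_{a(s)}$. The vector $\sum_{v\in C_a}v\otimes\overline v$ corresponds to the identity matrix, so it does not depend on $a$. Therefore
\[\sum_{s=0}^q\lambda_s\sum_{v\in C_{a(s)}}b_s\otimes v\otimes\overline v=0.\]
This gives $\eta(D)\le(q+1)n_1=(1+1/q)\sqrt n$. The reverse inequality is (\ref{eqGN}).
\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{proof2}
The square root in Theorem~\ref{thm1} comes from the two large tensor factors in Lemma~\ref{sys1}. If three involutions suffice, then one of these factors can be replaced by $\C^4$. Here we use the freedom to take $\chi\ne\chi'$ in (S2).
\begin{lemma}\label{sys2}
Let $U=\F_2^{2p}$, and let $q\ge4|U|$ be a power of $4$. Then there is a $(q,4q,1,2)$-system over $U$.
\end{lemma}
\begin{proof}
We have $E=\{0,1,c,c+1\}$, $\Tr(1)=0$ and $\Tr(c)=1$. Let $e_y$, $y\in E$, be the standard basis of $\C^4$. Define
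\[Xe_y=e_{y+c},\qquad Z_te_y=(-1)^{\Tr(ty)}e_y\quad(t\in E).\]
Since $\Tr(c)=1$ and $\Tr(c^2+c)=0$, the operator $X$ anticommutes with $Z_1$ and commutes with $Z_{c+1}$. Hence
\[R_1=Z_1,\qquad J_1=Z_{c+1}X,\qquad J_2=iZ_1X\]
are pairwise anticommuting Hermitian involutions. We let them act on the first factor of $\C^4\otimes\C^q$.

With $\iota$ as in Lemma~\ref{embed}, define
\[w_{a,(b,t)}(\tau)=\frac12\sum_{y\in E}(-1)^{\Tr(ty)}\,e_y\otimes\phi_{a,b+a(y+\iota(\tau))},\qquad a,b\in\F_q,\quad t\in E.\]
For fixed $a$ and $\tau$, these $4q$ vectors form an orthonormal basis. The operator $Z_{t'}$ replaces $t$ by $t+t'$, and the substitution $y\mapsto y+c$ gives $Xw_{a,(b,t)}=(-1)^{\Tr(tc)}w_{a,(b+ac,t)}$. Thus
\begin{align}\label{eqact}
R_1w_{a,(b,t)}=w_{a,(b,t+1)},\qquad J_1w_{a,(b,t)}=\pm w_{a,(b+ac,t+c+1)},\qquad J_2w_{a,(b,t)}=\pm i\,w_{a,(b+ac,t+1)},
\end{align}
with signs independent of $\tau$. For the system, we take the vectors with $t\in\{0,c\}$. Each involution moves $t$ into $\{1,c+1\}$, so (S1) holds.

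Now let $a\ne a'$, and let $t,t'\in E$ be arbitrary. Take $\beta$ from Lemma~\ref{phase}, and write $\beta=\beta_1+\beta_2$ with $\beta_1\in E$ and $\beta_2\in E^\perp$. Since $\iota(\tau)\in E^\perp$, we obtain from (\ref{eqQ}) and Lemmas~\ref{gauss} and \ref{embed} that
\begin{align*}
\langle w_{a,(b,t)}(\tau),w_{a',(b',t')}(\tau)\rangle
&=\frac\gamma4\sum_{y\in E}(-1)^{\Tr((t+t')y)}\,i^{-Q(\beta_1+y)}\,i^{-Q(\beta_2+\iota(\tau))}\\
&=\frac{\gamma\,\overline{\Gamma_E}}4\,(-1)^{\Tr((t+t')\beta_1)}\,i^{Q(t+t')}\,i^{-Q(\beta_2)}\epsilon(\tau)\chi_{\beta_2}(\tau).
\end{align*}
Put $\omega_0=\gamma\,\overline{\Gamma_E}/4$, so that $|\omega_0|=1/\sqrt{4q}$. Recall that $Q(\beta_2)$ is even and that $Q(t+t')\equiv\Tr(t+t')\pmod2$. Reading the trace as $0$ or $1$, we get
\begin{align}\label{eqline}
\langle w_{a,(b,t)}(\tau),w_{a',(b',t')}(\tau)\rangle=\pm\,\omega_0\,i^{\Tr(t+t')}\epsilon(\tau)\chi_{\beta_2}(\tau).
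\end{align}
The sign is independent of $\tau$, and the character depends only on $(a,a',b,b')$.

Let $\omega=\omega_0i^{\Tr(t+t')}$. Let $\chi$ and $\chi'$ be the characters belonging to $(a,a',b,b')$ and $(a,a',b+ac,b')$, respectively. We combine (\ref{eqact}) with (\ref{eqline}). Since $\Tr(1)=0$, the operators $I$ and $R_1$ give $\pm\omega\epsilon\chi$, and $J_2$ gives $\pm i\omega\epsilon\chi'$. Since $\Tr(c+1)=1$, the operator $J_1$ also gives $\pm i\omega\epsilon\chi'$. This proves (S2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $K=1$ if $\delta=0$, and $K=1/\delta$ otherwise. By Lemma~\ref{had}, we can fix a power of two $L\ge2^s$ such that $F=(1+\theta)L/2$ is the order of a Hadamard matrix. Then $L/2^s\le L/2<F<L$. Put
\[(\rho_f,\nu_f)=\begin{cases}(\delta K,\,2^sK),&\textup{ if }1\le f\le L/2^s;\\
(K,\,0),&\textup{ if }L/2^s<f\le F.\end{cases}\]
These numbers satisfy (\ref{eqnum}). Each $\rho_f$ is zero or a power of $4$. Each $\nu_f$ is zero or a power of $2$, and so it is a sum of at most two powers of $4$. By Lemma~\ref{sys2} and Theorem~\ref{main},
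\[N\big((1+\theta)L^2Kq\big)\ge q\qquad\text{for every power $q$ of $4$ with }q\ge4L^2K.\]
Since $L^2K$ is a power of $4$, this proves the first assertion with $c_\theta=1/((1+\theta)L^2K)$.

For $\theta=1/2$, a Hadamard matrix of order $12$ allows us to take $L=16$, $F=12$ and $K=1$. Then $N(384q)\ge q$ for every power $q$ of $4$ with $q\ge4^5$. Taking $q=4^{j-3}$ gives $N(6\cdot4^j)\ge4^{j-3}$ for all $j\ge8$.
\end{proof}

\end{document}
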